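# A Complete Topological Obstruction to the Existence of Dynamic Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2026, de Sa and Ames gave Brockett-like necessary conditions for control barrier functions (CBFs) whose safe sets are compact and have nonzero Euler characteristic. We give a condition that is both necessary and sufficient. Consider a continuous system with a compact, path-connected input set, and a compact, locally contractible set $K$ of any Euler characteristic. We determine the supremum of the robustness margins with which $K$ can be enclosed, arbitrarily tightly, by smooth CBFs with continuous dynamic controllers. It is the least value of the Hamiltonian on the unit *topological normals* of $K$. From this we recover the conditions of de Sa and Ames. We extend them, with convexified velocities, to nonsmooth sets and dynamic controllers, and we prove a converse for convex systems on connected regular domains. For transversal Boolean combinations of constraints, the obstruction is governed by the contractibility of simplicial complexes, and is undecidable.

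## I. Introduction

A control barrier function (CBF) certifies that a feedback law keeps a system in a smooth safe set [1]. Before searching for one, it is useful to know whether the search can succeed. For stabilization, the corresponding question led to the necessary conditions of Brockett [2] and Coron [3].

Kvalheim and Koditschek carried Brockett's condition over to safety [4]. De Sa and Ames then gave an elementary version for CBFs that covers non-strict invariance and does not need unique solutions [5]. Their result says that if a compact safe set $\mathcal C$ with $\chi(\mathcal C)\ne0$ has a safe, continuous closed loop, then every admissible perturbing vector field agrees somewhere with a velocity of the system. For set stabilization, Kvalheim found homotopical and homological conditions [6], and Jongeneel, Scolamiero and Johansson recently gave a spherical version of Brockett's condition [7]. All of these are necessary conditions, and all concern static feedback.

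In a synthesis problem, moreover, the safe set is not given. What is given is a specification $K$, often a nonsmooth Boolean combination of constraints [8]–[10], and one looks for a smooth safe set close to it. An arbitrarily small handle changes the Euler characteristic of such a set, and the controller may have internal states. This leaves two questions. Which obstructions survive these freedoms? And can one find all of them?

In this work, we answer both questions for continuous systems with compact input sets and for compact, locally contractible $K$. We attach to $K$ a closed cone $N(K)$ that does not depend on the system, and let $\mu$ be the least value of the Hamiltonian on its unit vectors.

- **A complete condition (Theorem 2).** A margin above $\mu$ is impossible for CBFs enclosing $K$ tightly enough, whatever their topology and whatever the dimension of the controller. If the input set is path-connected, every margin below $\mu$ is achieved by a continuous dynamic controller. No Euler characteristic is assumed.
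- **Brockett-like conditions (Theorem 3, Proposition 2).** When $\chi(K)\neq0$, we obtain a condition that contains Theorems 3–5 of [5]. For convex velocity sets and connected regular domains, the condition of [5, Thm. 3] turns out to be equivalent to the boundary CBF inequality.
- **Further obstructions (Proposition 1, Corollary 2).** We compute $N(K)$ for transversal Boolean specifications. This yields linear systems that pass the small-perturbation tests of [4], [5] but have no CBF near $K$. It also shows that the existence problem is undecidable.

Several ideas are borrowed. The definition of $N(K)$ is a variant of the weak slope of nonsmooth critical point theory [11], [12]. It is a homotopical analogue of the microsupport [13] and of Vichery's homological subdifferential [14], which also behaves well under uniform limits. Our controller adapts the control with a guide of Krasovskii and Subbotin [15], and updates the guide with two alternating registers, as in Branicky [16]. Equilibrium theorems on neighborhood retracts under tangent-cone conditions are due to Ben-El-Mechaiekh and Kryszewski [17].

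Section II fixes the setting. Section III introduces topological normals. Section IV proves the main results and compares them with earlier conditions, and Section V concludes.

## II. Preliminaries

### A. Geometry

The state space $\mathcal M$ is a smooth manifold without boundary, properly embedded in some $\mathbb R^k$. We use the induced metric and identify covectors with tangent vectors. We write $\Pi_p:\mathbb R^k\to T_p\mathcal M$ for the orthogonal projection, $\operatorname{co}$ for the convex hull, and $x^\pm=\max\{\pm x,0\}$. A *regular domain* is a set $\{h\ge0\}$, where $h$ is smooth and has zero as a regular value.

Throughout, $K\subseteq\mathcal M$ is nonempty, compact and locally contractible. Compact regular domains and compact semialgebraic sets are examples. Such a set is a neighborhood retract [18, Thm. A.7], so we may fix $\nu>0$ and a continuous retraction
$$r:K^\nu\to K,\qquad K^\nu=\{x\in\mathbb R^k:\operatorname{dist}(x,K)\le\nu\}.$$
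By the Lefschetz theorem [18, Thm. 2C.3, Cor. A.8], if $\chi(K)\ne0$, then every self-map of $K$ homotopic to the identity has a fixed point.

### B. Control Systems

A system $\Sigma=(\mathcal U,\mathcal M,F)$ has dynamics $\dot p=F(p,u)\in T_p\mathcal M$. Unless stated otherwise, $\mathcal U$ is a nonempty compact metric space and $F$ is continuous. The *Hamiltonian* is the continuous function
$$H(p,\xi)=\max_{u\in\mathcal U}\langle\xi,F(p,u)\rangle,\qquad \xi\in\mathbb R^k.$$

### C. Dynamic Control Barrier Functions

**Definition 1.** Let $\Omega\subseteq\mathcal M$ be an open neighborhood of $K$, and let $\varepsilon\in\mathbb R$. A *dynamic CBF of margin $\varepsilon$ for $(K,\Omega)$* consists of:

1. a smooth manifold $W$ and a function $h\in C^\infty(\mathcal M\times W)$, with zero a regular value, such that $\mathcal C=\{h\ge0\}$ is compact and contained in $\Omega\times W$;
2. a continuous initialization $\sigma:K\to W$ with $(p,\sigma(p))\in\mathcal C$ for all $p\in K$;
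3. a controller $u=\kappa(p,w)$, $\dot w=\omega(p,w)$, whose closed loop $X=(F(p,\kappa),\omega)$ is continuous on $\mathcal M\times W$ and satisfies
$$dh\,X\ge\varepsilon|\nabla_ph|\quad\text{on }\partial\mathcal C.\tag{1}$$

It is *strict* if (1) is strict. The margin $\varepsilon$ is *attainable* if a dynamic CBF of margin $\varepsilon$ exists for every $\Omega$.

For $\varepsilon\ge0$, (1) is the boundary CBF inequality under all additive plant disturbances of size at most $\varepsilon$. If it is strict, compactness gives $dh\,X>-\alpha h$ on $\mathcal C$ for a large constant $\alpha$. A negative margin measures a permitted violation.

Static CBFs correspond to $W$ a point, and time-periodic ones to $W$ a circle. Nothing is assumed about the topology of $\mathcal C$.

### D. The Condition of de Sa and Ames

**Theorem 1** ([5, Thm. 3])**.** *Let $\mathcal U$ and $F$ be arbitrary, and let $\mathcal C=\{h\ge0\}\subseteq\mathcal M$ be a compact regular domain with $\chi(\mathcal C)\neq0$. Suppose a static controller gives a continuous closed loop $X$ with $dh\,X\ge-\alpha(h)$ on $\mathcal C$, for an extended class $\mathcal K_\infty$ function $\alpha$. Then, for each continuous vector field $Z$ with $dh\,Z\le0$ on $\partial\mathcal C$, the equation $F(p,u)=Z_p$ has a solution in $\mathcal C\times\mathcal U$.*

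For strict CBFs, the same conclusion holds for all small $Z$ [5, Thm. 5]. For CBFs on a neighborhood of $\mathcal C$, it holds for small $Z$ with $p$ near $\mathcal C$ [5, Thm. 4].

## III. The Topological Normals of a Set

For a regular domain, the CBF inequality is tested on the inward normal. We now identify the directions on which it must be tested for a general $K$.

### A. Deformations and Normals

**Definition 2.** Let $p\in K$. A vector $\xi\in T_p\mathcal M$ is *removable* if there are $c>0$, an open neighborhood $O$ of $p$ in $K$, and a continuous map $\eta:O\times[0,1]\to K$ with $\eta(q,0)=q$ and
$$\langle\xi,\eta(q,t)-q\rangle<-c\,|\eta(q,t)-q|\qquad(q\in O,\ 0<t\le1).\tag{2}$$
Otherwise $\xi$ is a *topological normal*. We write $N_p(K)$ for the topological normals at $p$, and $N(K)\subseteq T\mathcal M$ for their union. We set
$$\mu=\min\{H(p,\xi):p\in K,\ \xi\in N_p(K),\ |\xi|=1\},\tag{3}$$
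with $\mu=+\infty$ if there is no such $\xi$.

The set $N(K)$ is a closed cone. Indeed, if (2) holds, then it holds with $c/2$ for every vector within $c/2$ of $\xi$, based at any point of $O$. The minimum in (3) is therefore attained when it is finite.

If $\varphi$ is smooth near $p$ and $\nabla\varphi(p)=\xi$, then
$$\varphi(q')-\varphi(q)=\langle\xi,q'-q\rangle+o(|q'-q|)\quad\text{as }q,q'\to p\text{ in }\mathcal M.\tag{4}$$
We may always shrink $O$ and the time interval in (2). Hence the removability of a covector can be checked in any chart.

### B. Application to Boolean Specifications

Let $h_1,\dots,h_l\in C^\infty(\mathcal M)$. Let $\Delta$ be a simplicial complex on $\{1,\dots,l\}$, that is, a family of subsets that contains $\emptyset$ and is closed under taking subsets. It lists the sets of constraints that may be violated together:
$$K=\{p:S(p)\in\Delta\},\qquad S(p)=\{i:h_i(p)<0\}.\tag{5}$$
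Every nested AND/OR combination of the constraints $h_i\ge0$ has this form. For $p\in K$, put
$$I(p)=\{i:h_i(p)=0\},\qquad \Delta_p=\{T\subseteq I(p):T\cup S(p)\in\Delta\}.$$

We call (5) *transversal* if the gradients $\nabla h_i(p)$, $i\in I(p)$, are linearly independent at each $p\in K$. Then $K$ is locally a cone in suitable coordinates, so it is locally contractible.

The realization $|\Delta_p|$ is the set of probability vectors with support in $\Delta_p$. The complex $\{\emptyset\}$ has empty realization and is not contractible.

**Proposition 1.** *Let (5) be compact and transversal. Then $N(K)$ is the closure of*
$$N^0=\Big\{\sum_{i\in I(p)}\lambda_i\nabla h_i(p):\ p\in K,\ \Delta_p\text{ not contractible},\ \lambda_i\ge0\Big\}.$$

*Proof.* Fix $p\in K$ and write $I=I(p)$. Choose coordinates $x$ centered at $p$ with $x_i=h_i$ for $i\in I$. Near $0$, the set $K$ is given by $\{i\in I:x_i<0\}\in\Delta_p$.

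*The inclusion $\overline{N^0}\subseteq N(K)$.* Suppose that $\xi=\sum_{i\in I}\lambda_i\,dx_i$, with all $\lambda_i>0$, is removable by $\eta$. On the part of $K$ near $0$ where $\xi(x)<0$, the map $\pi(x)=x_I^-/\|x_I^-\|_1$ is continuous and takes values in $|\Delta_p|$. Applying it to $\eta(0,t)$ shows that $|\Delta_p|\ne\emptyset$.

For small $s,t\geq0$, not both zero, consider the self-map $y\mapsto\pi(\eta(-sy,t))$ of $|\Delta_p|$. It is the identity when $t=0$ and constant when $s=0$. Thus $\Delta_p$ is contractible. Since $N(K)$ is closed, the inclusion follows.

*The reverse inclusion.* Let $\xi\notin\overline{N^0}$ be based at $p$. If $\xi$ is not a nonnegative combination of the $dx_i$, $i\in I$, separation gives a vector $v$ with $v_I\ge0$ and $\xi(v)<0$. Then $\eta(x,t)=x+tv$ removes $\xi$.

Otherwise $\xi=\sum_{j\in J}\lambda_j\,dx_j$, with $J\subseteq I$ and all $\lambda_j>0$. For $S\in\Delta_p$ disjoint from $J$, let
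$$\Delta^S=\{T\subseteq J:T\cup S\in\Delta_p\}.$$
There are points $p'\in K$ arbitrarily near $p$ with $I(p')=J$ and $\Delta_{p'}=\Delta^S$. Since $\xi\notin\overline{N^0}$, every $\Delta^S$ is contractible. In particular $J\ne\emptyset$.

Let $P=\{y\in[0,1]^I:\operatorname{supp}y\in\Delta_p\}$, which is a union of faces of the cube. We construct a continuous map $v$ from $P$ to the probability vectors on $J$ such that
$$\operatorname{supp}v(y)\cup\{i:y_i=1\}\in\Delta_p.\tag{6}$$
For a face $f$ of $P$, let $S_f=\{i:y_i=1\text{ on }f\}$. On the subcomplex of faces with $S_f\cap J\ne\emptyset$, put $v(y)=y_J/\|y_J\|_1$. There the set in (6) is contained in $\operatorname{supp}y$.

We extend $v$ over the other faces by induction on dimension, so that $v(f)\subseteq|\Delta^{S_f}|$. Each proper face $f'$ of $f$ is already mapped into $|\Delta^{S_f}|$. If $S_{f'}$ meets $J$, this follows from the formula for $v$, and otherwise it follows from $S_{f'}\supseteq S_f$. As $|\Delta^{S_f}|$ is contractible, the extension exists. Taking for $f$ the smallest face containing $y$ proves (6).

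Choose $L$ with $L\min_J\lambda_j>\sum_J\lambda_j$. For small $t>0$, define
$$\eta(x,t)=x+t\big(\mathbf 1_I-Lv(y)\big),\qquad y_i=\min\{x_i^-/t,\,1\}.$$
If coordinate $i\in I$ of $\eta(x,t)$ is negative, then $i\in\operatorname{supp}v(y)$ or $y_i=1$. So $\eta(x,t)\in K$ by (6). The vector $\mathbf 1_I-Lv(y)$ is bounded, and the value of $\xi$ on it is at most $\sum_J\lambda_j-L\min_J\lambda_j<0$. Hence $\eta$ extends continuously to $t=0$ and removes $\xi$. ∎

Taking $l=1$ and $\Delta=\{\emptyset\}$ shows that the unit topological normals of a compact regular domain are its inward unit normals. In that case $\mu\ge0$ is the usual boundary CBF inequality. In general, the cones $N_p(K)$ need not be convex.

## IV. The Complete Obstruction for CBFs

We can now state the main result.

**Theorem 2.** *Let $\mathcal U$ be compact, $F$ continuous, and $K$ compact and locally contractible.*

1. *If the margin $\varepsilon$ is attainable, then $\varepsilon\le\mu$.*
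2. *If $\mathcal U$ is path-connected and $\varepsilon<\mu$, then $\varepsilon$ is attainable. The CBFs can be taken strict, with $\kappa$ continuous and $W=\mathbb R^{2k}\times\mathbb S^1$.*

*For path-connected $\mathcal U$, the supremum of the attainable margins is therefore $\mu$. In particular, some positive margin is attainable if and only if $H(p,\xi)>0$ for every nonzero topological normal.*

We make no claim about the endpoint $\varepsilon=\mu$. The argument has four steps:

1. *Trajectories:* a CBF gives a continuous family of trajectories that stay near $K$.
2. *Deformation:* these families combine to remove every unit $\xi$ with $H(p,\xi)<\varepsilon$.
3. *Guide:* conversely, the controller stores a point of $K$. Either the plant can approach this point, or a deformation moves the point toward the plant.
4. *Smoothing:* the resulting robustly invariant set gives a smooth CBF.

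### A. Necessity

**Lemma 1.** *Suppose there is a dynamic CBF of margin $\varepsilon$ for $(K,\Omega)$. Let $Z$ be a continuous vector field with $|Z|\le\varepsilon^+$, and let $\delta>0$. Then there is a continuous $\gamma:K\times[0,\infty)\to\Omega$, of class $C^1$ in time, with $\gamma(q,0)=q$ and*
$$\operatorname{dist}\big(\dot\gamma+Z_\gamma,\ F(\gamma,\mathcal U)\big)\le\varepsilon^-+\delta.$$

*Proof.* Give $W$ a Riemannian metric, and choose $b>0$ with $b|\nabla h|\le\delta/2$ on $\mathcal C$. For $s>0$, put
$$Y=X+b\nabla h+\Big(-Z+\frac{\varepsilon^-\,\nabla_ph}{\sqrt{|\nabla_ph|^2+s^2}},\ 0\Big).$$
We have $x^2/\sqrt{x^2+s^2}\ge x-s$ for $x\ge0$. So (1) gives $dh\,Y\ge b|\nabla h|^2-\varepsilon^-s$ on $\partial\mathcal C$, and this is positive for small $s$.

Approximate $Y$ within $\delta/2$ on $\mathcal C$ by a smooth vector field that still points strictly inward. Its forward flow preserves the compact set $\mathcal C$. Let $\gamma(q,\cdot)$ be the $\mathcal M$-component of its trajectory from $(q,\sigma(q))$. ∎

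*Proof of Theorem 2(1).* Let $p\in K$, and let $\xi\in T_p\mathcal M$ be a unit vector with $H(p,\xi)<\varepsilon$. We show that $\xi$ is removable.

Put $Z_x=\varepsilon^+\Pi_x\xi$. By continuity, there are $\alpha\in(0,1]$ and $R>0$ such that
$$H(x,\xi)-\langle\xi,Z_x\rangle+\varepsilon^-\le-3\alpha\qquad(x\in\mathcal M,\ |x-p|\le R).$$
Let $V$ bound $|F|+|\varepsilon|+1$ on this ball, and set
$$m(v)=\langle\xi,v\rangle+(\alpha/V)|v|.$$
The function $m$ is sublinear, and $m(v)\le2|v|$.

Given $\delta\in(0,\alpha]$, choose $\Omega\subseteq K^\nu$ on which $|r(x)-x|\le\delta$. Take $\gamma$ from Lemma 1. While $\gamma$ is in the ball, $|\dot\gamma|\le V$ and $\langle\xi,\dot\gamma\rangle\le-2\alpha$, so $m(\dot\gamma)\le-\alpha$. Thus $f=r\circ\gamma$ takes values in $K$, has $f(q,0)=q$, and satisfies
$$m(f(q,t)-q)\le-\alpha t+2\delta,\qquad |f(q,t)-q|\le Vt+\delta\tag{7}$$
whenever $|q-p|\le R/2$ and $t\le R/(2V)$.

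We now combine these maps across scales. Put $t_0=\min\{1,R/(8V)\}$ and $t_j=2^{-j}t_0$. Let $f_j$ be the map obtained for $\delta_j=\alpha t_j/8$. For $q\in K$ with $|q-p|<R/4$, and for $t=(1-s)t_{j+1}+st_j$ with $s\in[0,1]$, define
$$\eta(q,t)=f_j\big(f_{j+1}(q,(1-s)t_{j+1}),\ st_j\big).$$
These definitions agree at the times $t_j$. The intermediate point lies within $R/2$ of $p$, so (7) applies twice. Since $t_j\le2t$, we obtain
$$m(\eta(q,t)-q)\le-\alpha t+\tfrac38\alpha t_j\le-\tfrac14\alpha t,\qquad|\eta(q,t)-q|\le2Vt.$$
The second bound extends $\eta$ continuously by $\eta(q,0)=q$. After rescaling time, the first gives (2) with $c=\alpha/V$. ∎

### B. Sufficiency

A nearest point of $K$ cannot in general be chosen continuously. The next lemma supplies a continuous substitute. Its proof patches local deformations in the manner of [12]. For $p\neq q$, write $\xi(p,q)=(q-p)/|q-p|$.

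**Lemma 2.** *Let $\mu_0<\mu$. For every sufficiently small $\rho>0$, there are a continuous $g:\mathcal M\times K\to K$ and a number $\beta>0$ with the following properties. Everywhere, $|g(p,q)-p|\le|q-p|$. On the set*
$$B=\{(p,q):\rho/2\le|q-p|\le2\rho,\ H(p,\xi(p,q))\le\mu_0\},$$
*we have $|g(p,q)-p|\le|q-p|-\beta$.*

*Proof.* For small $\rho$, the vector $\Pi_q\xi(p,q)$ is removable at $q$ for all $(p,q)\in B$. If not, there are counterexamples with $p_j,q_j\to q\in K$ and $\xi(p_j,q_j)\to\xi$. As a limit of secant directions, $\xi$ is a unit vector of $T_q\mathcal M$. Since $N(K)$ is closed, $\xi\in N_q(K)$. But $H(q,\xi)\le\mu_0<\mu$, contradicting (3).

Fix such a $\rho$ and a pair $(p,q)\in B$, and let $\eta$ remove $\Pi_q\xi(p,q)$. This vector is the gradient at $q$ of $|\cdot-p|$ on $\mathcal M$, and the gradient depends continuously on both points. So (2) and (4) give $t'>0$ and a neighborhood $O'$ of $(p,q)$ in $\mathcal M\times K$ such that
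$$|\eta(q',t)-p'|<|q'-p'|\qquad((p',q')\in O',\ 0<t\le t').$$
Choose a continuous $\zeta:\mathcal M\times K\to[0,t']$ with compact support in $O'$ and $\zeta(p,q)>0$. Put $G(p',q')=\eta(q',\zeta(p',q'))$ on $O'$, and $G(p',q')=q'$ elsewhere. This continuous map fixes $q'$ where $\zeta=0$, and moves it strictly closer to $p'$ where $\zeta>0$.

Cover the compact set $B$ by finitely many sets $\{\zeta_i>0\}$. Let $g(p,\cdot)$ be the composition of the maps $G_i(p,\cdot)$, applied in order. No factor increases the distance to $p$. For $(p,q)\in B$, let $i$ be the first index with $\zeta_i(p,q)>0$. The earlier factors fix $q$, and $G_i$ strictly decreases the distance. Compactness of $B$ gives $\beta$. ∎

The second lemma lets a continuous input nearly realize the Hamiltonian on average.

**Lemma 3.** *Let $\mathcal U$ be path-connected, $\mathcal M_1\subseteq\mathcal M$ compact, and $c>0$. There are $u_0\in\mathcal U$ and a continuous $A:\mathcal M\times\mathbb R^k\times[0,1]\to\mathcal U$ with $A(\cdot,\cdot,0)=A(\cdot,\cdot,1)=u_0$ and*
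$$\int_0^1\langle\xi,F(p,A(p,\xi,\theta))\rangle\,d\theta\ge H(p,\xi)-c\qquad(p\in\mathcal M_1,\ |\xi|\le1).$$

*Proof.* Choose a loop $\ell:[0,1]\to\mathcal U$, based at $u_0$, through a fine finite net of $\mathcal U$. Put $\psi_{p,\xi}(y)=\langle\xi,F(p,\ell(y))\rangle$. If the net is fine enough, then $\max\psi_{p,\xi}\ge H(p,\xi)-c/2$ for the stated $p$ and $\xi$.

Consider the probability density on $[0,1]$ proportional to $\exp(L\psi_{p,\xi})$, and let $\vartheta(p,\xi,\cdot)$ be the inverse of its distribution function. The density is positive and jointly continuous, so $\vartheta$ is continuous. Put $A=\ell\circ\vartheta$.

The integral in the lemma is the mean of $\psi_{p,\xi}$ under this density. For the stated $p$ and $\xi$, the functions $\psi_{p,\xi}$ are uniformly bounded and equicontinuous. The mean therefore tends uniformly to $\max\psi_{p,\xi}$ as $L\to\infty$. ∎

*Proof of Theorem 2(2).* We may assume $\varepsilon\ge0$. Indeed, if $\varepsilon<0$, consider the dynamics $F(p,u)+|\varepsilon|\Pi_pe$, with an extra input $e$ in the closed unit ball of $\mathbb R^k$. For this system, (3) has the value $\mu-\varepsilon>0$. A strict CBF of margin $0$ for it is a strict CBF of margin $\varepsilon$ for $\Sigma$.

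Fix $\Omega$, and fix $c>0$ with $\mu_0:=\varepsilon+3c<\mu$. Take $\rho,g,\beta,B$ from Lemma 2, with $\rho$ so small that
$$\mathcal M_1=\{p\in\mathcal M:\operatorname{dist}(p,K)\le2\rho\}\subseteq\Omega.$$
Take $A$ from Lemma 3.

*Step 1: the controller.* By the Tietze theorem, the maps
$$\hat g(p,a)=g(p,r(a)),\qquad\hat\xi(p,a)=\frac{r(a)-p}{\max\{|r(a)-p|,\rho/4\}}$$
extend continuously from $\mathcal M\times K^\nu$ to maps $\mathcal M\times\mathbb R^k\to\mathbb R^k$. Let $W=\mathbb R^k\times\mathbb R^k\times(\mathbb R/2\mathbb Z)$, with points $(a,b,\theta)$. For constants $\tau,\Lambda>0$ and for $\theta\in[0,1]$, set
$$u=A(p,\hat\xi(p,a),\theta),\quad\dot a=0,\quad\dot b=\Lambda\sin(\pi\theta)\,(\hat g(p,a)-b),\quad\dot\theta=1/\tau.$$
For $\theta\in[1,2]$, use the same formulas with $(b,a,\theta-1)$ in place of $(a,b,\theta)$. At integer $\theta$, both give $u=u_0$ and $\dot a=\dot b=0$, so the controller is continuous.

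Let $X$ be the closed loop. We include the disturbances by setting
$$\mathcal G(x)=X_x+\{(z,0):z\in T_p\mathcal M,\ |z|\le\varepsilon\},\qquad x=(p,a,b,\theta).$$
Choose $R$ with $K^\nu\subseteq\{|a|<R\}$, and define the compact sets
$$E_0=\{\theta=0,\ a\in K^\nu,\ |b|\le R,\ |p-r(a)|\le\rho\},$$
$$E_1=\{\theta=1,\ b\in K^\nu,\ |a|\le R,\ |p-r(b)|\le\rho\},$$
$$Q=\{p\in\mathcal M_1,\ |a|\le R+1,\ |b|\le R+1\}.$$

*Step 2: one half-cycle.* We choose $\tau$, and then $\Lambda$, so that every solution of $\dot x\in\mathcal G(x)$ from $E_0$ stays in $\operatorname{Int}Q$ on $[0,\tau]$ and satisfies, at time $\tau$,
$$|a|<R,\qquad\operatorname{dist}(b,K)<\nu,\qquad|p-r(b)|<\rho.\tag{8}$$

Along such a solution, $a$ and $q=r(a)$ are constant. Let $V$ bound $|F|+\varepsilon$ on $\mathcal M_1\times\mathcal U$, and require $V\tau<\min\{\rho/4,\beta/2\}$. Then $|p(t)-q|\le\rho+V\tau<5\rho/4$. Also $|b(t)|\le R$, because $b$ moves toward points of $K$. So the solution stays in $\operatorname{Int}Q$.

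Write $p_1=p(\tau)$. We claim that, for small $\tau$,
$$|g(p_1,q)-p_1|\le\rho-\min\{\rho/2,\ \beta/2,\ c\tau\}.\tag{9}$$
If $|p_1-q|<\rho/2$ or $(p_1,q)\in B$, this follows from Lemma 2. In the remaining case, $H(p_1,\xi(p_1,q))>\varepsilon+3c$, and $|p(t)-q|\ge\rho/4$ throughout. Put
$$\Phi(p,q,\theta)=\big\langle\xi(p,q),F(p,A(p,\xi(p,q),\theta))\big\rangle.$$
Then
$$\tfrac d{dt}|p(t)-q|\le-\Phi(p(t),q,t/\tau)+\varepsilon.$$
The function $\Phi$ is uniformly continuous on the compact set where $\rho/4\le|p-q|\le2\rho$. So for small $\tau$, independently of the solution and of $\Lambda$, replacing $p(t)$ by $p_1$ changes $\Phi$ by at most $c$. Integrating and using Lemma 3 gives
$$|p_1-q|\le\rho-\tau\big(H(p_1,\xi(p_1,q))-2c-\varepsilon\big)\le\rho-c\tau.$$
This proves (9).

Fix this $\tau$. By variation of constants, $b(\tau)$ is a weighted average of $b(0)$ and the points $g(p(t),q)$, $0\le t\le\tau$. For each $t'<\tau$, the total weight of $b(0)$ and of the times $t\le t'$ is
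$$\exp\Big(-\Lambda\int_{t'}^\tau\sin(\pi t/\tau)\,dt\Big),$$
which tends to zero as $\Lambda\to\infty$. The curves $p(\cdot)$ are $V$-Lipschitz, and $g$ is uniformly continuous on $\mathcal M_1\times K$. Hence $b(\tau)-g(p_1,q)\to0$, uniformly over all solutions. Since $r$ is uniformly continuous and fixes $K$, (9) implies (8) for large $\Lambda$. Fix such a $\Lambda$.

*Step 3: robustness.* Call a piecewise $C^1$ curve in $\mathcal M\times W$ an *$s$-curve* if its one-sided derivatives satisfy $\operatorname{dist}(\dot x,\mathcal G(x))<s$. We claim that, for small $s>0$, every $s$-curve starting within $s$ of $E_0$ stays in $Q$ until $\theta$ reaches $1$, and is then in $E_1$.

Otherwise, take counterexamples with $s\to0$, and stop each when it first meets $\partial Q$ or $\{\theta=1\}$. The stopping times have upper limit at most $\tau$, and the curves are uniformly Lipschitz, so a subsequence converges. Its limit solves $\dot x\in\mathcal G(x)$, because $\mathcal G$ is continuous with compact convex values [19]. The limit starts in $E_0$, and it either meets $\partial Q$ by time $\tau$ or violates the open conditions (8) at time $\tau$. This contradicts Step 2.

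By symmetry, the claim also holds from $E_1$ to $E_0$. Fix such an $s$. Let $\mathcal R$ consist of the points at distance less than $s$ from $E_0$, together with all points reached from them by $s$-curves. By induction over half-cycles, $E_0\subseteq\mathcal R\subseteq Q$. No $s$-curve leaves $\mathcal R$. The set $\mathcal R$ is open, since a $C^1$-small change in the last piece of an $s$-curve gives another $s$-curve.

*Step 4: smoothing.* Smoothing of robust trapping regions is well known (see [20]), and we give a direct argument. Embed $\mathcal M\times W$ in a Euclidean space, with smooth tubular retraction $\pi$. Let $Q'\subseteq\Omega\times W$ be a compact neighborhood of $Q$. The maps $\pi_y(x)=\pi(x+y)$ tend to the identity in $C^1$ on $Q'$ as $y\to0$. For a nonnegative mollifier $\phi$ with small support, set
$$h_0(x)=\int\mathbf 1_{\mathcal R}(\pi_y(x))\,\phi(y)\,dy.$$
This function is smooth on $\operatorname{Int}Q'$, has compact support there, and equals $1$ on $E_0$. Extend it by zero.

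Let $v$ be a tangent vector at $x\in\operatorname{Int}Q'$ within $s/2$ of $\mathcal G(x)$. If the support of $\phi$ is small enough, uniformly in $x$ and $v$, then $d\pi_yv$ is within $3s/4$ of $\mathcal G(\pi_y(x))$ for all $y\in\operatorname{supp}\phi$. Take a smooth curve with initial velocity $v$. Its images under these maps $\pi_y$ are $s$-curves on a common time interval. So $h_0$ is nondecreasing along the curve on that interval, and $dh_0\,v\ge0$. It follows that
$$dh_0\,v\ge\tfrac s2|\nabla h_0|\qquad\text{for all }v\in\mathcal G(x).$$

By Sard's theorem, $h_0$ has a regular value $c_0\in(0,1)$. Put $h=h_0-c_0$. Then $\mathcal C=\{h\ge0\}$ is compact, and $E_0\subseteq\mathcal C\subseteq\Omega\times W$. Minimizing over $v\in\mathcal G(x)$ gives $dh\,X-\varepsilon|\nabla_ph|>0$ on $\partial\mathcal C$. Finally, $\sigma(p)=(p,p,0)$ satisfies $(p,\sigma(p))\in E_0$. ∎

### C. Brockett-like Conditions

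Theorem 2 is a local criterion. Adding the global hypothesis $\chi(K)\ne0$ turns it into a condition of Brockett's type.

**Theorem 3.** *Let $\mathcal U$ be compact, $F$ continuous, and $K$ compact and locally contractible, with $\chi(K)\ne0$. For a continuous vector field $Z$, let $\mu_Z$ be the minimum of $H(p,\xi)-\langle\xi,Z_p\rangle$ over the unit topological normals of $K$. Then*
$$\min_{p\in K}\operatorname{dist}\big(Z_p,\operatorname{co}F(p,\mathcal U)\big)\le\max\{0,-\mu_Z\}.$$

*Proof.* Take as inputs the Borel probability measures $\lambda$ on $\mathcal U$, with dynamics $\int F(p,u)\,d\lambda(u)-Z_p$. In the weak topology, this input space is compact, metrizable and path-connected. The velocity sets are $G(p)=\operatorname{co}F(p,\mathcal U)-Z_p$, and (3) has the value $\mu_Z$.

Fix $\varepsilon<\min\{0,\mu_Z\}$, which is attainable by Theorem 2(2). For $t>0$, choose $\Omega\subseteq K^\nu$ on which $|r(x)-x|\le t^2$. Lemma 1, applied with the zero vector field, gives a family $\gamma$ with
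$$\operatorname{dist}(\dot\gamma,G(\gamma))\le|\varepsilon|+t^2.$$
The map $q\mapsto r(\gamma(q,t))$ is homotopic to the identity of $K$, so it has a fixed point $q_t$. Then $|\gamma(q_t,t)-q_t|\le t^2$. The mean velocity of $\gamma(q_t,\cdot)$ on $[0,t]$ thus has norm at most $t$.

The speeds are uniformly bounded, so along some sequence $t\to0$ these curves shrink to a point $p\in K$. Continuity and convexity of $G$ give $\operatorname{dist}(0,G(p))\le|\varepsilon|$. Now let $\varepsilon$ increase to $\min\{0,\mu_Z\}$. ∎

**Corollary 1.** *In the setting of Theorem 3, suppose a margin $\varepsilon\ge0$ is attainable. Let $Z$ be continuous, with $\langle\xi,Z_p\rangle\le\varepsilon$ for all unit topological normals; this holds, for example, if $|Z|\le\varepsilon$. Then $Z_p\in\operatorname{co}F(p,\mathcal U)$ for some $p\in K$.*

*Proof.* Theorem 2(1) gives $\mu_Z\ge\mu-\varepsilon\ge0$. ∎

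**Remark 1.** Theorem 3 contains Theorems 3–5 of [5], for arbitrary $\mathcal U$ and $F$ and without a convex hull. Regard the continuous closed loop $X$ as a system with a single input value, and take $K=\mathcal C$. Then $\mu_Z\ge0$ whenever $dh(X-Z)\ge0$ on $\partial\mathcal C$, and so $F(p,\kappa(p))=Z_p$ for some $p\in\mathcal C$. This gives Theorems 3 and 5 of [5]. Their Theorem 4 follows by taking for $K$ the inflated domain of [5, Lem. 1].

For convex systems, Theorem 1 also has a converse.

**Proposition 2.** *Let $\mathcal U$ be compact, $F$ continuous, and every $F(p,\mathcal U)$ convex. Let $K=\{h\ge0\}$ be a connected compact regular domain with $\chi(K)\ne0$. The following are equivalent:*

1. *$H(p,\nabla h(p))\ge0$ on $\partial K$.*
2. *For every continuous $Z$ with $dh\,Z\le0$ on $\partial K$, the equation $F(p,u)=Z_p$ has a solution in $K\times\mathcal U$.*

*Proof.* Theorem 3 gives (1)⇒(2). Suppose that (1) fails. Choose $\alpha>0$ and small closed discs $D\subseteq\operatorname{Int}D'$ in $\partial K$ with $H(p,\nabla h)\le-\alpha|\nabla h|$ on $D'$.

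The outward unit normal on $\partial K\setminus\operatorname{Int}D$ extends to a continuous unit vector field $Y$ on $K$. This is clear if $K$ is an interval. If $n=\dim K\ge2$, the only obstruction lies in $H^n(K,\partial K\setminus\operatorname{Int}D)$, with orientation coefficients. By Lefschetz duality, this group is $H_0(K,D)=0$.

Let $X=F(\cdot,u_0)$ for a fixed $u_0$. Choose a continuous $\rho:K\to(0,\infty)$ with $\rho=\alpha$ on $D$ and $\rho\ge|X|$ on $\partial K\setminus D'$. On $s\ge0$, the function
$$s\mapsto\operatorname{dist}(X_p+sY_p,F(p,\mathcal U))$$
is convex, unbounded, and at most $s$. It is therefore strictly increasing where it is positive. It equals $\rho(p)$ at a unique $s(p)\ge\rho(p)$, and $s(p)$ is continuous in $p$.

Put $Z=X+sY$, and extend $Z$ continuously to $\mathcal M$. Then $Z_p\notin F(p,\mathcal U)$ for all $p\in K$. It remains to check that $dh\,Z\le0$ on $\partial K$. On $D$, this holds because $Z_p$ is within $\alpha$ of $F(p,\mathcal U)$. On $D'\setminus D$, both $X$ and $Y$ point outward. On the rest of $\partial K$, we have $s\ge|X|$. So (2) fails. ∎

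### D. Examples

**Example 1.** Consider the nonholonomic integrator $\dot x=(u_1,u_2,x_2u_1-x_1u_2)$ with a compact input set, and any $K$ with $\chi(K)\neq0$. For $\varepsilon>0$, the vector $(0,0,\varepsilon)$ lies in none of the sets $\operatorname{co}F(x,\mathcal U)$. By Corollary 1, some neighborhood $\Omega$ of $K$ admits no dynamic CBF of margin $\varepsilon$. This also excludes time-periodic CBFs and safe sets with $\chi(\mathcal C)=0$.

**Example 2.** Let $\dot x=u$ on $\mathbb R^2$ with $|u|=1$, and let $K$ be the unit disc. Here $\mu=1$, so every margin below $1$ is attainable. Yet there is no static CBF of margin $0$. An outermost boundary circle of its safe set would bound a disc, in which the closed loop has a zero by Remark 1. Thus the controller states cannot be dropped from Theorem 2(2), and the convex hull cannot be dropped from Corollary 1.

**Example 3.** Let $\Delta$ be a simplicial complex on $\{1,\dots,n\}$ with at least one vertex. Put $v_j=\mathbf 1-(n+1)e_j$ and $R=n+2$, so that $|v_j|<R-1$. Consider
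$$\dot x=-x+u,\quad u\in\operatorname{co}\{v_1,\dots,v_n\},\qquad K_\Delta=\{x\in\mathbb R^n:|x|\le R,\ \{i:x_i<0\}\in\Delta\}.$$
This set has the form (5), with $h_i=x_i$ and a further constraint $(R^2-|x|^2)/(2R)\ge0$ that may never be violated. At each point, the active gradients are orthonormal.

At $p\ne0$, choose $j$ with $p_j\ne0$. Under the input $v_j$, every active constraint increases at rate at least $1$. Hence $H(p,\xi)\ge1$ for every unit nonnegative combination $\xi$ of the active gradients. At the origin, the local complex is $\Delta$, and $H(0,\mathbf 1/\sqrt n)=-1/\sqrt n$. Proposition 1 now gives
$$\mu\ge1\ \text{ if }\Delta\text{ is contractible},\qquad\mu\le-1/\sqrt n\ \text{ otherwise}.\tag{10}$$

In the second case, some neighborhood of $K_\Delta$ admits no dynamic CBF of margin $0$. This happens although $K_\Delta$ is star-shaped and satisfies the following familiar conditions. Fix a vertex $j$ of $\Delta$.

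- The input $v_j$ moves the origin into $K_\Delta$, and the inputs above do the same at every other point. By the viability theorem [19], each point of $K_\Delta$ has a trajectory that stays in $K_\Delta$.
- The constant input $v_j$ globally stabilizes the interior point $v_j$.
- For every small continuous $Z$, Brouwer's theorem solves $x=v_j-Z_x$ in $K_\Delta$. So the conclusions of the safety test of [4] and of [5, Thms. 4, 5] hold.

The simplest instance is a disc with an open quadrant removed. If $\Delta$ is acyclic but not contractible, the obstruction is present although the reduced homology of $\Delta$ vanishes. Taking the product with a circle that carries zero dynamics preserves (10), and gives examples with $\chi(K)=0$.

**Corollary 2.** *No algorithm decides whether the margin $0$ is attainable, given a rational linear system with a rational polytope of inputs and a compact transversal set (5) defined by rational polynomials. Here the state dimension is part of the input.*

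*Proof.* By (10) and Theorem 2, the margin $0$ is attainable for $K_\Delta$ exactly when $\Delta$ is contractible. Contractibility of finite simplicial complexes is undecidable, by a result going back to Novikov; see the appendix of [21]. ∎

### E. Comparison with Earlier Conditions

**Table I.** Conditions for safety.

| | Set | Needs $\chi\ne0$ | Controller | Input set | Status |
|---|---|---|---|---|---|
| [4] | precompact, strictly invariant | yes | static, unique solutions | arbitrary | necessary |
| [5] | compact regular domain | yes | static | arbitrary | necessary |
| Thm. 2(1) | compact, locally contractible | no | static or dynamic | compact | necessary |
| Thm. 2(2) | compact, locally contractible | no | dynamic | compact, path-connected | sufficient |

The earlier conditions in Table I constrain the invariant set itself. Theorem 2 constrains all safe sets that enclose a given specification tightly enough. For this it uses a bound on the inputs, which [4] and [5] do not need. When a closed loop is given, Remark 1 shows that no such bound is required.

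The Brockett-like conditions are global consequences of the local inequality $H\ge0$ on $N(K)$, obtained through a fixed point theorem. On connected regular domains with $\chi\neq0$ and convex velocities, Proposition 2 shows that the full test of Theorem 1 retains this inequality. The small-perturbation tests can miss it, as Example 3 shows. By Corollary 2, no computable test is complete in general.

## V. Conclusion

For continuous systems with compact, path-connected input sets, we determined the supremum of the margins with which a compact, locally contractible set can be enclosed arbitrarily tightly by dynamic CBFs. The answer depends only on the Hamiltonian along the topological normals of the set, and it implies the Brockett-like conditions of [5]. We have not treated the endpoint $\varepsilon=\mu$ or unbounded inputs, and we leave open a complete condition for static controllers.
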